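# The Price of Depthwise Convolutions in Lipschitz-Certified Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many efficient architectures never apply a dense convolution. They alternate depthwise layers, which filter each channel separately, with pointwise layers, which mix the channels at one position. Their Lipschitz constant is commonly certified by the product of the constants of the layers. We ask how much larger than the true constant this product must be.

With two-sided filters, two depthwise layers represent every convolution at almost no loss. Causal filters behave differently. On sequences of length $T$, we prove that the worst-case loss is $(\log T)^{1-o(1)}$ for every fixed number $L\ge2$ of depthwise layers. The lower bound allows any width, any Lipschitz nonlinearities and a constant approximation error. The best bounds we know from earlier work, which come from operator theory, were $\sqrt{\log T}$ and $\log T$, so this settles the exponent. We also show that $O(\log T)$ causal depthwise layers approximate every convolution to any fixed accuracy with no loss.

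## 1 Introduction

Separating spatial filtering from channel mixing is a standard design principle in image models (Chollet, 2017; Howard et al., 2017) and in long-sequence models (Gu et al., 2022). It also suits Lipschitz-constrained learning. The norms of depthwise and pointwise layers are cheap to control (Runkel et al., 2021), and products of layer norms enter both robustness certificates (Anil et al., 2019) and generalization bounds (Bartlett et al., 2017).

Without norm constraints, the separation costs only width, since every convolution is a wide depthwise-separable convolution. With norm constraints, it matters how the convolution is factored. If every factorization of a 1-Lipschitz convolution has norm product at least $\Gamma$, then the radius certified through that product is $\Gamma$ times smaller than for the dense layer. We study the worst case of $\Gamma$.

**Definition 1.1 (Depthwise Network).** A *pointwise layer* maps $(x_t)_t$ to $(\phi_t(x_t))_t$, where each $\phi_t$ is a Lipschitz map between Euclidean spaces. A *depthwise layer* convolves each channel with its own scalar filter. It is *causal* if the output at time $t$ uses only inputs at times $s\le t$. A *depthwise network of depth $L$* and its *certificate* are

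$$\mathcal N=\Phi_L\circ D_L\circ\Phi_{L-1}\circ\cdots\circ D_1\circ\Phi_0,\qquad \operatorname{cert}(\mathcal N)=\prod_{\ell=0}^L\operatorname{Lip}(\Phi_\ell)\prod_{\ell=1}^L\|D_\ell\|,$$

with pointwise layers $\Phi_\ell$ and depthwise layers $D_\ell$ of any finite widths. The network is *plain* if every pointwise layer applies one fixed matrix at all positions.

*Remark.* The definition covers position-wise MLPs, positional encodings, residual connections (Fact A.3) and per-channel time-invariant state space layers. It does not cover attention or input-dependent filters. Our constructions are plain, while our main lower bound holds for all causal depthwise networks.

**Summary of Contributions**

1. **A nearly tight lower bound.** Some causal convolution of norm at most one forces a certificate $\Omega(\log T/(\log\log T)^{L+2})$ at depth $L$ (Theorem 4.4). A certificate $O(\log T)$ is always attainable at depth two.
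2. **Logarithmic depth removes the loss.** Depth $O(\epsilon^{-3}\log(T/\epsilon))$ gives accuracy $\epsilon$ with certificate at most one (Theorem 4.3).
3. **Causality is the source of the loss.** With two-sided filters, one depthwise layer loses $\Theta(\sqrt K)$ on kernels with $K$ taps, and two lose an arbitrarily small amount (Proposition 4.1).

## 2 Related Works

**Norms of convolutional layers.** Sedghi et al. (2019) compute the norm of a convolution in the Fourier domain, and Grishina et al. (2024) give an efficient upper bound. Runkel et al. (2021) develop spectral normalization for depthwise-separable layers. Lin and Zhang (2019) prove generalization bounds that cover such layers. These works bound the norm of a given layer, whereas we optimize over all networks computing a given map.

**Comparison with operator theory.** Products of constant matrices and diagonal function matrices were studied by Blecher and Paulsen (1991) and Pisier (1999). In our language these are plain networks. Proposition 4.1 is a quantitative form of facts from that theory: the gap between minimal and maximal operator space norms (Paulsen, 1992), and length-two factorization for amenable groups (Pisier, 1999).

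The causal case corresponds to polynomially bounded operators. The dyadic argument of Peller (1982) gives a certificate $O(\log T)$; see Bourgain (1986) for a related bound in terms of dimension. The solution of the Halmos similarity problem by Pisier (1997), simplified by Davidson and Paulsen (1997), gives a lower bound of order $\sqrt{\log T}/L$ for plain networks. To our knowledge, the exponent has remained undetermined between $1/2$ and $1$. We show that it is $1$.

**Techniques we build on.** Multipliers of conditional bases are known to give almost logarithmic growth for scalar functional calculi (Schwenninger, 2016). We use the weighted trigonometric basis of Babenko (1948) and Helson and Szegő (1960). Such multipliers fail to be polynomially bounded, so on their own they cannot constrain arbitrary scalar filters. Our new step makes them polynomially bounded while keeping the growth for matrix functions. It uses an effect familiar from quantum information locking (Hayden et al., 2004), analytic martingales as in Pisier (1997), and peak functions in the style of Havin (1973).

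Theorem 4.3 combines the storage functions of Willems (1972) with the catalyst argument of Belovs and Yolcu (2023).

## 3 Notations and Preliminaries

Vectors carry the $\ell_2$ norm and matrices the operator norm. The letters $c,C$ denote positive absolute constants. Integrals over the unit circle use normalized arc length.

We write $H^\infty$ for the bounded analytic functions on the unit disc, scalar or matrix-valued, with norm $\|A\|_\infty=\sup_{|z|<1}\|A(z)\|$. For $A(z)=\sum_{s\ge0}A_sz^s$, the **causal convolution** on sequences of length $T\ge2$ is the block lower-triangular matrix

$$[A]_T=[A_{t-s}]_{0\le s\le t<T}.$$

Networks and their targets are real. Complex matrices appear only in the proofs.

The **averaged symbol** of a block lower-triangular matrix $M$ is

$$s_M(z)=\frac1T\sum_{0\le s\le t<T}M_{ts}z^{t-s}.$$

For $|z|=1$ this is a compression of $M$, so $\|s_M\|_\infty\le\|M\|$. The averaged symbol of $[A]_T$ is the **Fejér mean** $\mathcal F_TA=\sum_{s<T}(1-s/T)A_sz^s$.

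## 4 Depthwise Networks: Expressivity and Certification

The complete proofs are in Appendices B and C.

### 4.1 Factorization with Two-Sided Filters

**Proposition 4.1.** Let $A$ be a convolution on $\mathbb Z^d$ with $K$ taps contained in $[-r,r]^d$.

(a) A plain network of depth one computes $A$ with certificate at most $\sqrt K\|A\|$. For every set of $K$ taps and every $n\ge K$, some nonzero $n$-channel $A$ forces every such network to have certificate at least $c\sqrt K\|A\|$.

(b) For every integer $m\ge1$, a plain network of depth two computes $A$ with certificate at most $(1+2r/m)^{d/2}\|A\|$.

*Remark.* The network in (b) gathers a window into channels, processes it, and scatters the result. It must look ahead by the length of the window.

### 4.2 Factorization with Causal Filters

A causal network can use a window of length $a$ on taps whose lag is at least $a$. Treating each scale of lags separately gives Peller's bound in the following form.

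**Proposition 4.2.** Every causal convolution of norm at most one on sequences of length $T$ is computed by a plain causal network of depth two with certificate at most $C\log T$.

Deeper networks avoid paying separately for each scale.

**Theorem 4.3.** Let $0<\epsilon<1$. Every causal convolution of norm at most one on sequences of length $T$ is within operator norm $\epsilon$ of a plain causal network with certificate at most one and depth $O(\epsilon^{-3}\log(T/\epsilon))$. All its filters are pure delays.

### 4.3 Lower Bound for Causal Networks

**Theorem 4.4 (Main Theorem).** For every sufficiently large $T$, there is a causal convolution $[A]_T$ of norm at most one, with at most $T$ channels, that has the following property. If a causal depthwise network $\mathcal N$ of depth $L$ satisfies $\operatorname{Lip}(\mathcal N-[A]_T)\le1/2$, then for every $\delta\in(0,1/2]$,

$$\operatorname{cert}(\mathcal N)\ \ge\ c\,\delta^{L+1}\left(\frac{\log T}{\log\log T}\right)^{1-\delta}.$$

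**Analysis of the bound in Theorem 4.4:** Let $\Gamma_L(T)$ be the supremum, over causal convolutions of norm at most one, of the infimal certificate of a causal depth-$L$ network computing them. Take $\delta=1/\log\log T$ and use Proposition 4.2. For $L\ge2$,

$$c\,\frac{\log T}{(\log\log T)^{L+2}}\ \le\ \Gamma_L(T)\ \le\ C\log T .$$

Taking $\delta$ to be an arbitrarily small constant shows that $\Gamma_L(T)=(\log T)^{1-o(1)}$ throughout the range $2\le L=o(\log\log T)$.

**Proof sketch of Theorem 4.4:** We construct an operator $\Theta$ such that $\|h(\Theta)\|\le\delta^{-1}\|h\|_\infty$ for every scalar $h$. Substituting $\Theta$ for the unit delay enlarges the norm of a depthwise layer by at most $1/\delta$ and does not enlarge that of a pointwise layer. It then suffices to find a bounded matrix function on which the substitution is large.

We use $J\approx\log T/\log\log T$ time scales and embed each scale isometrically in the next. The embeddings apply random projections that scalar functions barely detect, so all scales look like compressions of a single scale. A matrix function can detect the projections and take alternating signs on successive scales. We join the scales along a conditional basis. Nested compressions are bounded in this basis, while alternating signs have norm about $J^{1-\delta}$.

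## 5 Conclusion and Discussion

At any fixed depth of at least two, the price of causal depthwise layers is $(\log T)^{1-o(1)}$. Width and pointwise nonlinearities do not remove it. Look-ahead or logarithmic depth does.

These are worst-case asymptotic results. The constants in Theorem 4.4 are far too weak to matter at practical sequence lengths, and our constructions are wide. We have not determined the exact power of $\log\log T$. The least depth that permits a bounded certificate also remains open, between the order $\sqrt{\log T}$ from Pisier's example and the order $\log T$ of Theorem 4.3.

# Supplementary Material

- Appendix A collects standard tools.
- Appendix B proves Theorem 4.4.
- Appendix C proves Propositions 4.1 and 4.2 and Theorem 4.3.

## A Common Definitions and Propositions

**Fact A.1** (Toeplitz matrices; Foias and Frazho, 1990). A finite Toeplitz or Hankel matrix formed from the Fourier coefficients of a bounded operator-valued function has norm at most the supremum norm of that function. Conversely, by the Carathéodory–Fejér theorem, every block lower-triangular Toeplitz matrix $M$ equals $[A]_T$ for some $A\in H^\infty$ with $\|A\|_\infty=\|M\|$. If $M$ is real, averaging $A(z)$ with $\overline{A(\bar z)}$ makes the coefficients real.

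**Fact A.2** (von Neumann's inequality on the half-plane; Paulsen, 2002). Let $X+X^*\succeq0$, let $r_i$ be scalar rational functions bounded on $\operatorname{Re}s\ge0$, and let $Y_i$ be matrices. Then

$$\Big\|\sum_i r_i(X)\otimes Y_i\Big\|\le\sup_{\operatorname{Re}s\ge0}\Big\|\sum_i r_i(s)Y_i\Big\|.$$

**Fact A.3** (Sums). A sum of networks of depth $L\ge1$ with certificates $c_i$ is a depth-$L$ network with certificate at most $\sum_ic_i$. To see this, rescale the intermediate signals so that network $i$ has first and last Lipschitz constants $\sqrt{c_i}$ and all others at most one. Then run the networks on parallel channels.

**Lemma A.4** (A conditional basis). Let $\delta\in(0,1/2]$, $a=1-\delta$ and $\omega(\zeta)=|(1-\zeta)/(1+\zeta)|^a$. Let $\mathcal X$ be the space of polynomials of degree less than $J$, with the norm of $L^2(\omega)$ on the circle. Let $\Pi_{\ge m}$ keep the monomials of degree at least $m$, and put $\chi(\zeta)=\sum_{j<J}\zeta^j$. Then

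$$\|\Pi_{\ge m}\|\le\frac1{\sqrt2\,\delta},\qquad \|\chi\|_{\mathcal X}^2\le\frac{J^\delta}{\delta}.$$

*Proof.* (of Lemma A.4) The function $\psi(z)=((1-z)/(1+z))^a$ lies in the Hardy space $H^1$. Its boundary values are $\omega e^{\pm i\theta}$ with $\theta=\pi a/2$, so $|\omega-\psi\cos\theta|=\omega\sin\theta$.

Let $u=\Pi_{\ge m}x$ and $v=x-u$. The product $u\bar v$ has only positive frequencies, so $\int u\bar v\psi=0$. Hence $|\langle u,v\rangle_{\mathcal X}|\le\sin\theta\,\|u\|\|v\|$, which gives $\|x\|\ge\cos\theta\,\|u\|$. Finally, $\cos\theta=\sin(\pi\delta/2)\ge\sqrt2\,\delta$.

For the second bound, write $\zeta=e^{i\varphi}$ and substitute $t=|\tan(\varphi/2)|$. Then $\omega=t^a$ and $|\chi|^2\le\min\{J^2,(1+t^2)/t^2\}$. Therefore

$$\|\chi\|_{\mathcal X}^2\le\frac2\pi\int_0^\infty\min\{J^2,t^{-2}\}\,t^a\,dt=\frac{4J^\delta}{\pi\delta(2-\delta)}\le\frac{J^\delta}\delta.\qquad\square$$

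## B Complete Proofs of the Lower Bound

Fix $J\ge2$ and a prime $q$ with $(100J)^6\le q\le2(100J)^6$. Put $\eta=q^{-1/6}\le1/(100J)$.

### B.1 One Scale

The first lemma gives a moving projection that scalar functions barely detect.

**Lemma B.1.** There is a $q^2\times q^2$ matrix trigonometric polynomial $Q$ such that $Q(w)$ is an orthogonal projection of rank $q$ for $|w|=1$, $\int Q=I/q$, and every bounded scalar function $h$ satisfies

$$\Big\|\int h(w)\,(qQ(w)-I)\,dw\Big\|\le q^{-1/2}\|h\|_\infty.$$

*Proof.* (of Lemma B.1) Consider the $q^2$ unit vectors $\big(q^{-1/2}e^{2\pi i(\alpha x^2+\beta x)/q}\big)_{x\in\mathbb Z_q}$, for $\alpha,\beta\in\mathbb Z_q$. Each fixed $\alpha$ gives an orthonormal basis. By the quadratic Gauss sum, vectors with different $\alpha$ have inner product of modulus $q^{-1/2}$. Their Gram matrix divided by $q$ is therefore a rank-$q$ projection $Q^0$, with diagonal entries $1/q$ and other entries of modulus at most $q^{-3/2}$.

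Index its rows by $0\le a<q^2$ and put $s_a=a+2q^2a^2<2q^6$. The differences

$$s_a-s_b=(a-b)\big(1+2q^2(a+b)\big),\qquad a\ne b,$$

are nonzero and distinct. Indeed, the residue modulo $2q^2$ determines $a-b$, after which the value determines $a+b$.

Set $Q(w)_{ab}=Q^0_{ab}w^{s_a-s_b}$. This is a unitary conjugate of $Q^0$ with mean $I/q$. By Bessel's inequality, the squared Frobenius norm of the integral in the statement is

$$\sum_{a\ne b}q^2|Q^0_{ab}|^2\,|\hat h(s_b-s_a)|^2\le q^{-1}\|h\|_\infty^2.\qquad\square$$

Analytic matrix functions do detect this projection.

**Lemma B.2.** There are analytic $q^2\times q^2$ matrix functions $f,g$ on the closed disc, of norm at most one and $q^8$-Lipschitz, with the following properties.

1. $\|g(z)\otimes I-f(z)\otimes Y\|\le(1+\eta)\max\{1,\|Y\|\}$ for every square matrix $Y$.
2. $\|f(0)\|\le\eta$ and $\|g(0)-I\|\le\eta$.
3. For $|w|=1$, $|\operatorname{tr}(f(w)Q(w))/q-1|\le\eta$ and $|\operatorname{tr}(g(w)Q(w))/q|\le\eta$.

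*Proof.* (of Lemma B.2) Let

$$F(z)=\frac Iq+2\sum_{a>b}Q^0_{ab}z^{s_a-s_b}e_ae_b^\top .$$

On the circle $F+F^*=2Q$, so $F+F^*\succeq0$ on the disc by harmonicity. Define

$$f=I-(I+q^{1/3}F)^{-1},\qquad g=(I+q^{2/3}F)^{-1}.$$

The corresponding scalar functions $q^{1/3}s/(1+q^{1/3}s)$ and $1/(1+q^{2/3}s)$ have modulus at most one on $\operatorname{Re}s\ge0$. The first has modulus at most $\eta$ when $|s|\le q^{-1/2}$, and the second when $|s|\ge q^{-1/2}$. Fact A.2 gives the norm bounds and (1).

We have $\|F'\|\le4q^6\|Q^0\|_{\mathsf F}=4q^{6.5}\le q^7$. The resolvent identity then gives the Lipschitz bound. Claim (2) follows from $F(0)=I/q$.

For (3), take $t>0$, a unit vector $v$ in the range of $Q=Q(w)$, and $u=(I+tF(w))^{-1}v$. Then

$$t\|Qu\|^2\le\operatorname{Re}\langle v,u\rangle\le\|Qu\|.$$

Thus $\|Q(I+tF(w))^{-1}Q\|\le1/t$. Apply this with $t=q^{1/3}$ and $t=q^{2/3}$. $\square$

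### B.2 Many Scales

Put $b=q^{20}$, $N_l=b^{2(l-1)}$ for $1\le l\le J$, and $r_j=\exp(-1/(bN_j))$ for $1\le j<J$.

Define a Markov chain with $\lambda_0=0$. Given $\lambda_{j-1}$, draw $\lambda_j$ from the harmonic measure of the circle $|z|=r_j$ seen from $\lambda_{j-1}$. Let $(\mathcal G_j)$ be its filtration. For every $h\in H^\infty$, the sequence $h(\lambda_j)$ is a martingale.

**Lemma B.3.** There are $\mathcal G_l$-measurable variables $w_l$, $1\le l<J$, each uniform on the circle conditionally on $\mathcal G_{l-1}$, such that for $0\le j<J$,

$$\mathbb E|\lambda_j^{N_l}-w_l|\le2q^{-10}\quad(1\le l\le j),\qquad|\lambda_j^{N_{j+1}}|\le2q^{-10}.$$

*Proof.* (of Lemma B.3) The second claim holds because $|\lambda_j|^{N_{j+1}}\le e^{-b}$. For the first, put

$$u=(\lambda_l/r_l)^{N_l},\qquad\alpha=(\lambda_{l-1}/r_l)^{N_l},\qquad w_l=\frac{u-\alpha}{1-\bar\alpha u}.$$

As a function of $\lambda_l$, the variable $w_l$ is analytic on the disc of radius $r_l$, has modulus one on its boundary, and vanishes at $\lambda_{l-1}$. Hence $\mathbb E[w_l^s\mid\mathcal G_{l-1}]=0$ for all $s\ge1$, and $w_l$ is conditionally uniform.

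Since $|\alpha|\le e^{1-b}$, we have $|w_l-u|\le2|\alpha|/(1-|\alpha|)\le1/b$. Also $|u-\lambda_l^{N_l}|=1-e^{-1/b}\le1/b$. Orthogonality of martingale increments gives

$$\mathbb E|\lambda_j^{N_l}-\lambda_l^{N_l}|^2=r_j^{2N_l}-r_l^{2N_l}\le2/b.$$

The total error is at most $2/b+\sqrt{2/b}\le2q^{-10}$. $\square$

Let $n=q^{2J}$ and identify $\mathbb C^n$ with $(\mathbb C^{q^2})^{\otimes J}$. For $0\le j<J$ and $n\times n$ matrix functions $Z\in H^\infty$, define

$$\sigma_j=\frac{Q(w_1)}q\otimes\cdots\otimes\frac{Q(w_j)}q\otimes\Big(\frac I{q^2}\Big)^{\otimes(J-j)},\qquad\tau_j(Z)=\mathbb E\operatorname{tr}\big(Z(\lambda_j)\sigma_j\big).$$

Each $\sigma_j$ is positive semidefinite with trace one. Hence

$$|\tau_j(Z)|\le\sup_{|z|\le r_{J-1}}\|Z(z)\|.\tag{1}$$

**Lemma B.4** (The target). The function

$$B(z)=\sum_{l=1}^J(-1)^{l-1}f(z^{N_1})\otimes\cdots\otimes f(z^{N_{l-1}})\otimes g(z^{N_l})\otimes I^{\otimes(J-l)}$$

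satisfies $\|B\|_\infty\le e^{0.01}$ and $|\tau_j(B)-(-1)^j|\le0.04$ for $0\le j<J$.

*Proof.* (of Lemma B.4) We have $B=B_1$, where $B_{J+1}=0$ and $B_l=g(z^{N_l})\otimes I-f(z^{N_l})\otimes B_{l+1}$. Lemma B.2(1) gives $\|B\|_\infty\le(1+\eta)^J\le e^{0.01}$.

Fix $j$. Let $f_l$ and $g_l$ be the traces of $f(\lambda_j^{N_l})$ and $g(\lambda_j^{N_l})$ against the $l$-th tensor factor of $\sigma_j$. They have modulus at most one, and

$$\operatorname{tr}(B(\lambda_j)\sigma_j)=\sum_{l=1}^J(-1)^{l-1}f_1\cdots f_{l-1}g_l .$$

Since $q^8\cdot2q^{-10}\le\eta$, Lemmas B.2 and B.3 give

$$\mathbb E|f_l-1|,\ \mathbb E|g_l|\le2\eta\quad(l\le j),\qquad|f_{j+1}|,\ |g_{j+1}-1|\le2\eta .$$

A term with $l\le j$ contains the factor $g_l$, and a term with $l>j+1$ contains $f_{j+1}$. Each of these terms has expected modulus at most $2\eta$. The term $l=j+1$ differs from $(-1)^j$ by at most $2\eta J$ in expectation. The total error is at most $4\eta J\le0.04$. $\square$

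### B.3 Joining the Scales

For an operator $\Theta$ of spectral radius less than one and a matrix function $Z\in H^\infty$, write $Z(\Theta)=\sum_sZ_s\otimes\Theta^s$.

**Lemma B.5.** For every $\delta\in(0,1/2]$, there is a Hilbert space operator $\Theta$ of spectral radius less than one such that:

1. $\|h(\Theta)\|\le\delta^{-1}\|h\|_\infty$ for every scalar $h\in H^\infty$.
2. $\big|\sum_{j<J}(-1)^j\tau_j(Z)\big|\le\delta^{-1}J^\delta\,\|Z(\Theta)\|$ for every $n\times n$ function $Z\in H^\infty$.

*Proof.* (of Lemma B.5)

**Embedding the scales.** Let $H_j=L^2(\mathcal G_j;\mathbb C^n)$, and let $\Theta_j$ be multiplication by $\lambda_j$ on $H_j$. Let $V_j:H_{j-1}\to H_j$ multiply the $j$-th tensor factor by $\sqrt q\,Q(w_j)^\top$. It is an isometry, because $\mathbb E[qQ(w_j)\mid\mathcal G_{j-1}]=I$.

By the martingale property, $V_j^*h(\Theta_j)V_j-h(\Theta_{j-1})$ multiplies the $j$-th factor by

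$$\mathbb E\big[h(\lambda_j)\,(qQ(w_j)-I)^\top\mid\mathcal G_{j-1}\big].$$

Condition further on $w_j$, which replaces $h(\lambda_j)$ by a function of $w_j$ bounded by $\|h\|_\infty$. By Lemma B.1, the matrix has norm at most $q^{-1/2}\|h\|_\infty$.

Let $H=H_{J-1}$ and $U_j=V_{J-1}\cdots V_{j+1}:H_j\to H$, with $U_{J-1}=I$. Telescoping gives

$$\|R_j\|\le Jq^{-1/2}\|h\|_\infty,\qquad R_j:=h(\Theta_j)-U_j^*h(\Theta_{J-1})U_j.\tag{2}$$

**Definition of $\Theta$.** With $\mathcal X$ from Lemma A.4, consider the closed subspace

$$\mathcal K=\Big\{\sum_{j<J}U_jx_j\otimes\zeta^j:\ x_j\in H_j\Big\}\subset H\otimes\mathcal X .$$

Let $\Theta$ act on $\mathcal K$ by replacing each $x_j$ with $\Theta_jx_j$. It is similar to $\bigoplus_j\Theta_j$, so its spectral radius is $r_{J-1}<1$. The operator $h(\Theta)$ replaces each $x_j$ with $h(\Theta_j)x_j$.

**Bound for scalar functions.** The orthogonal projections $E_j=U_jU_j^*$ increase with $j$. Put $\Delta_m=E_m-E_{m-1}$, with $E_{-1}=0$, and $\Pi_j=\Pi_{\ge j}-\Pi_{\ge j+1}$. Then

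$$\mathcal E:=\sum_jE_j\otimes\Pi_j=\sum_m\Delta_m\otimes\Pi_{\ge m}.$$

The $\Delta_m$ are mutually orthogonal projections, so $\|\mathcal E\|\le1/(\sqrt2\,\delta)$. On $\mathcal K$, comparing coefficients of $\zeta^j$ shows that

$$h(\Theta)=\mathcal E\,\big(h(\Theta_{J-1})\otimes I\big)+\sum_jU_jR_jU_j^*\otimes\Pi_j .$$

By (2) and $\|\Pi_j\|\le2/(\sqrt2\,\delta)$,

$$\|h(\Theta)\|\le\frac{1+2J^2q^{-1/2}}{\sqrt2\,\delta}\,\|h\|_\infty\le\frac{\|h\|_\infty}\delta .$$

**Bound for matrix functions.** Let $\xi_0=n^{-1/2}\sum_ie_i\otimes e_i\in\mathbb C^n\otimes H_0$ and $\xi_j=(I\otimes V_j)\xi_{j-1}$. These are unit vectors, and $\xi:=\xi_{J-1}=(I\otimes U_j)\xi_j$ for every $j$. The identity $\langle(X\otimes Y^\top)\xi_0,\xi_0\rangle=\operatorname{tr}(XY)/n$, applied with $Y=n\sigma_j$, gives

$$\langle Z(\Theta_j)\xi_j,\xi_j\rangle=\tau_j(Z).$$

The vector $\xi\otimes\chi$ lies in $\mathbb C^n\otimes\mathcal K$. Apply $Z(\Theta)$ to it and take the partial inner product with $\xi$. The result is the polynomial $p(\zeta)=\sum_j\tau_j(Z)\zeta^j$, so $\|p\|_{\mathcal X}\le\|Z(\Theta)\|\,\|\chi\|_{\mathcal X}$.

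Since $1/\omega(\zeta)=\omega(-\zeta)$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_j(-1)^j\tau_j(Z)\Big|=\Big|\int p(\zeta)\,\overline{\chi(-\zeta)}\,d\zeta\Big|\le\|p\|_{\mathcal X}\|\chi\|_{\mathcal X}\le\frac{J^\delta}\delta\,\|Z(\Theta)\|.\qquad\square$$

### B.4 From Operators to Networks

**Lemma B.6.** Let $\mathcal N$ be a causal depthwise network of depth $L$, and let $M=\mathbb E\,\nabla\mathcal N(x)$ be its mean Jacobian at a standard Gaussian input. Then $M$ is block lower-triangular and

$$\|s_M(\Theta)\|\le\delta^{-L}\operatorname{cert}(\mathcal N).$$

*Proof.* (of Lemma B.6) For a block lower-triangular matrix $Y$, put $Y^\Theta=[Y_{ts}\otimes\Theta^{t-s}]_{s\le t}$. This operation preserves products. It preserves the norm of a block-diagonal matrix.

Let $Y$ be a scalar causal convolution. By Fact A.1, $Y=[h]_T$ with $\|h\|_\infty=\|Y\|$. Then $Y^\Theta$ is a Toeplitz matrix with symbol $\zeta\mapsto h(\zeta\Theta)$. Lemma B.5(1), applied to the rotations of $h$, gives $\|Y^\Theta\|\le\|Y\|/\delta$. A depthwise layer is a direct sum of scalar convolutions, so it obeys the same bound.

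Suppose first that the pointwise maps are smooth. Every Jacobian $Y$ of $\mathcal N$ is a product of the layers $D_\ell$ and block-diagonal matrices of norms at most $\operatorname{Lip}(\Phi_\ell)$. Thus $\|Y^\Theta\|\le\delta^{-L}\operatorname{cert}(\mathcal N)$. The operator $s_Y(\Theta)$ is the compression of $Y^\Theta$ to vectors that are constant in time, so it obeys this bound too. Averaging over $x$ proves the claim.

In general, mollify the pointwise maps. This does not increase their Lipschitz constants, and the smoothed networks converge uniformly to $\mathcal N$. Gaussian integration by parts gives $\mathbb E\,\nabla\mathcal N(x)=\mathbb E[\mathcal N(x)x^\top]$ for Lipschitz maps. The mean Jacobians therefore converge, and the bound passes to the limit. $\square$

*Proof.* (of Theorem 4.4) Let $J$ be the largest integer with $(2(100J)^6)^{80J}\le T$. Then $J\ge c\log T/\log\log T$ and $T\ge b^{4J}\ge2n$.

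Define $A$ by replacing each Taylor coefficient $X+iY$ of $e^{-0.01}B$ with the real matrix $\begin{pmatrix}X&-Y\\Y&X\end{pmatrix}$. A constant unitary matrix conjugates $A(z)$ to $e^{-0.01}\big(B(z)\oplus\overline{B(\bar z)}\big)$. Thus $\|A\|_\infty\le1$, and $\Omega^*A\Omega=e^{-0.01}B$ for a constant isometry $\Omega$.

Since $1-r_{J-1}\ge b^{2-2J}$, every $|z|\le r_{J-1}$ satisfies

$$\|A(z)-\mathcal F_TA(z)\|\le\frac1T\sum_{s\ge0}s\,r_{J-1}^s\le\frac1{T(1-r_{J-1})^2}\le0.01 .$$

Suppose $\operatorname{Lip}(\mathcal N-[A]_T)\le1/2$, and let $M$ be the mean Jacobian of $\mathcal N$. Then $\|M-[A]_T\|\le1/2$, so $\|s_M-\mathcal F_TA\|_\infty\le1/2$. For $Z=\Omega^*s_M\Omega$ and $|z|\le r_{J-1}$, we obtain

$$\|Z(z)-B(z)\|\le0.5+0.01+(e^{0.01}-1)\le0.53 .$$

By (1) and Lemma B.4, $\operatorname{Re}\,(-1)^j\tau_j(Z)\ge0.4$ for every $j$. Lemmas B.5 and B.6 now give

$$0.4\,J\le\delta^{-1}J^\delta\,\|Z(\Theta)\|\le\delta^{-L-1}J^\delta\operatorname{cert}(\mathcal N).$$

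The target $A$ does not depend on $L$ or $\delta$, which completes the proof. $\square$

## C Complete Proofs of the Factorizations

### C.1 Two-Sided Filters

*Proof.* (of Proposition 4.1) Write $A(z)=\sum_sA_sz^s$ on the $d$-dimensional torus, so that $\|A\|=\max_z\|A(z)\|$.

**Part (a).** Copy the input $K$ times, shift copy $s$ by $s$, and apply the block row $[A_s]_s$. Copying has norm $\sqrt K$. The row has norm at most $\|A\|$, because $\sum_sA_sA_s^\top=\int AA^*$.

For the lower bound, let the $A_s$ be independent $n\times n$ standard Gaussian matrices. A net argument over three unit spheres bounds the spectral norm of this $K\times n\times n$ tensor by $C\sqrt n$ with probability at least $0.99$. Splitting complex coefficients into real and imaginary parts, we can therefore fix a realization with

$$\Big\|\sum_s\alpha_sA_s\Big\|\le C\sqrt n\,\|\alpha\|\quad(\alpha\in\mathbb C^K),\qquad\sum_s\|A_s\|_{\mathsf F}^2\ge Kn^2/2 .$$

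Then $\|A\|\le C\sqrt{nK}$. By Bessel's inequality, $u(h)=\sum_s\hat h(s)A_s$ satisfies $\|u(h)\|\le C\sqrt n\,\|h\|_\infty$. If $A=P_1\operatorname{diag}(h_i)P_0$, then

$$\sum_sA_s\otimes A_s=(P_1\otimes I)\operatorname{diag}(u(h_i))\,(P_0\otimes I).$$

Testing on $n^{-1/2}\sum_ie_i\otimes e_i$ shows that the left side has norm at least $Kn/2$. The certificate is thus at least $K\sqrt n/(2C)\ge c\sqrt K\|A\|$.

**Part (b).** Let $W$ be a cube of side $m$ in $\mathbb Z^d$ and $W'=W+[-r,r]^d$. Then

$$A(z)=\frac1{|W|}\sum_{t\in W}\sum_{s\in W'}z^tA_{t-s}z^{-s}.$$

This network copies the input, shifts by $z^{-s}$, applies the Toeplitz matrix $[A_{t-s}]$, shifts by $z^t$, and averages. Its certificate is at most $\sqrt{|W'|/|W|}\,\|A\|$. $\square$

### C.2 Two Causal Layers

In the next two proofs, Fact A.1 lets us write the target as $[A]_T$, with real coefficients and $\|A\|_\infty\le1$.

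*Proof.* (of Proposition 4.2) If a polynomial $Z$ has coefficients supported in $[a,2a]$, then

$$Z(z)=\frac1{a+1}\sum_{t=0}^{2a}\sum_{s=0}^az^tZ_{t+s}z^s .$$

By the Hankel bound in Fact A.1, this is a causal depth-two network with certificate at most $\sqrt2\,\|Z\|_\infty$.

Let $k_0=0$ and $k_{j+1}=\lfloor4k_j/3\rfloor+1$. Put $W_0=A_0$ and, for $j\ge1$,

$$W_j=\frac{k_{j+1}\mathcal F_{k_{j+1}}A-k_j\mathcal F_{k_j}A}{k_{j+1}-k_j}.$$

Each $W_j$ has norm at most $7$, agrees with $A$ through degree $k_j$, and has degree less than $k_{j+1}$. Since $k_{j+1}\le2k_{j-1}+3$, the difference $W_j-W_{j-1}$ is supported in $[a,2a]$ for $a=k_{j-1}+1$.

On sequences of length $T$, the target is $W_0$ plus $O(\log T)$ such differences. Each has certificate at most $14\sqrt2$, and Fact A.3 completes the proof. $\square$

### C.3 Logarithmically Many Causal Layers

*Proof.* (of Theorem 4.3) We obtain error $4\epsilon$, after which $\epsilon$ can be rescaled. Let $R=2^J$ be the least power of two with $R\ge T/\epsilon$. Put $\rho=1-\epsilon$ and $y=\rho[A]_Rx$.

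**Stored energy.** For $0\le t\le R$, define

$$S_t(x)=\sum_{s<t}\big(\|x_s\|^2-\|y_s\|^2\big).$$

This quadratic form is nonnegative, because $x\mapsto y$ is a causal contraction. For an interval $I=[a,b)$, define

$$m_I(x)=\min\{S_b(x'):\ x'_s=x_s\text{ for }s<a\}.$$

A partial minimum of a nonnegative quadratic form is again such a form. Setting all inputs from some time onward to zero shows that $m_I\le S_t$ for $a\le t\le b$, and that decreasing $b$ cannot decrease $m_I$. Increasing $a$ adds constraints, so it cannot decrease $m_I$ either. Also $m_{[0,R)}=0$.

**Wires.** We introduce directed wires $e$ between times, each with a nonnegative quadratic form $\varphi_e$.

- Each dyadic interval $I=[a,b)\subsetneq[0,R)$ gives a wire $a\to b$ with form $m_I-m_{\operatorname{parent}(I)}$.
- Each $t<R$ gives a wire $t\to t+1$ with form $S_{t+1}-m_{[t,t+1)}$.

The forms of the wires spanning the step from $t$ to $t+1$ telescope to $S_{t+1}$. Hence, for $t<R$,

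$$\|y_t\|^2+\sum_{e\text{ leaves }t}\varphi_e(x)=\|x_t\|^2+\sum_{e\text{ enters }t}\varphi_e(x).$$

Write $\varphi_e(x)=\|V_ex\|^2$ with real matrices $V_e$. The equality shows that

$$G_t\big(x_t,(V_ex)_{e\text{ enters }t}\big)=\big(y_t,(V_ex)_{e\text{ leaves }t}\big)\tag{3}$$

defines a linear isometry on a subspace. Extend it by zero to a contraction. Let $G$ be the direct sum of the $G_t$, discarding the wires that enter time $R$. It maps a signal register and a wire register to registers of the same kinds.

**Total energy on the wires.** For a dyadic interval $I=[a,b)$, the wires of its two children have forms at most $S_a-m_I$ and $S_b-m_I$. If $I$ is a leaf, its extra wire has form $S_b-m_I$. Therefore

$$\sum_e\varphi_e\le\sum_I\big(2(S_a-m_I)+(S_b-S_a)\big).$$

Write $y_I=F_Ix+N_Ix_I$, where $N_I$ is the diagonal block of $\rho[A]_R$ on $I$. Since $\|N_I\|\le\rho$,

$$S_a-m_I=\max_v\big(\|F_Ix+N_Iv\|^2-\|v\|^2\big)\le\frac{\|F_Ix\|^2}{1-\rho^2}\le\frac{\|F_Ix\|^2}\epsilon .$$

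At one dyadic level, the $F_I$ together form the difference between $\rho[A]_R$ and its block-diagonal part. Thus $\sum_I\|F_Ix\|^2\le4\|x\|^2$. At that level, also $\sum_I(S_b-S_a)=S_R\le\|x\|^2$. Summing over the $J+1$ levels gives

$$\sum_e\|V_ex\|^2\le\frac{9(J+1)}\epsilon\,\|x\|^2.\tag{4}$$

**The network.** Let $L=\lceil9(J+1)/\epsilon^3\rceil$. The channels consist of $L$ signal registers and one wire register.

1. Map the input $v$ to $(v,\dots,v)/\sqrt{RL}$, with $R$ copies, in each signal register. Set the wire register to zero.
2. For $\ell=1,\dots,L$, apply $G$ to signal register $\ell$ and the wire register. Then delay the channels of each wire $a\to b$ by $b-a$.
3. Sum all $RL$ signal entries and divide by $\sqrt{RL}$.

This is a plain causal network of depth $L$, and every layer is a contraction.

**Its transfer function.** Fix $|z|=1$ and a unit vector $v$, and put $x_t=z^{-t}v/\sqrt R$. Equations (3) and (4) extend to complex $x$.

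Suppose that each wire $e:a\to b$ were initialized to $z^bV_ex/\sqrt L$. Multiply (3) by $z^t/\sqrt L$. It shows that $G$ writes $(z^ty_t/\sqrt L)_t$ to the signal register and $z^aV_ex/\sqrt L$ to wire $e$. The delay multiplies the latter by $z^{b-a}$ and so restores its initial value. All rounds then behave identically, and the output is

$$\frac1{\sqrt R}\sum_tz^ty_t=\rho\,\mathcal F_RA(z)\,v .$$

By (4), this hypothetical initial wire content has norm at most $\epsilon$. All later layers are contractions, so starting from zero changes the output by at most $\epsilon$. The transfer function of the network is therefore within $\epsilon$ of $\rho\mathcal F_RA$ in supremum norm.

Finally, $[A-\mathcal F_RA]_T=\frac TR[A-\mathcal F_TA]_T$ has norm at most $2\epsilon$, and the factor $\rho$ contributes at most $\epsilon$. The total error is at most $4\epsilon$. $\square$
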